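# How Many Nuisance Functions Does Robustness Need? Chromatic Numbers and Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ying (2024) showed that, under variation independence, convex contour sets make influence curves doubly robust. That paper closes by asking how to split the nuisance of a given problem into $K$ functions with convex contour sets, and expects the task to become easier as $K$ grows. We prove lower bounds for this program.

We study the estimands $\mathbb E F(X)-F(\mathbb E X)$, with $F$ a homogeneous polynomial, in a nonparametric model. We allow every regular $C^1$ parameterization, including nonlinear and infinite-dimensional ones. We ask only that a nondegenerate single-observation estimating function stay unbiased when any one nuisance function is wrong.

For parameterizations of the whole model, we characterize the least possible $K$ and show that it can be attained with convex contour sets. For every graph $G$ with an edge, an explicit scalar estimand needs exactly $\max\{3,\chi(G)\}$ nuisance functions, where $\chi$ is the chromatic number. Deciding whether three suffice is therefore NP-hard. Deciding whether any finite number suffices is complete for the existential theory of the reals. Finally, a randomized construction gives scalar estimands that can be handled globally with $\chi(G)^2$ nuisance functions but need at least $\chi(G)$ on every nonempty open subset of the model.

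## 1. Introduction

Whether an estimand has a doubly robust (DR) estimating function depends on how the nuisance is written. In the partially linear logistic model there is none for the usual outcome and exposure models (Robins and Rotnitzky, 2001). One appears when the exposure is modeled among subjects with outcome zero (Chen, 2007; Tchetgen Tchetgen, Robins and Rotnitzky, 2010; Tan, 2019). Harder problems are often handled with more nuisance functions. Examples include mediation (Tchetgen Tchetgen and Shpitser, 2012; Ou, He and Nabi, 2026) and longitudinal or factorized models (Molina et al., 2017; Rotnitzky, Robins and Babino, 2017).

Ying (2024) explains double robustness through convexity, an idea with roots in Bickel (1982) and van der Laan and Robins (2003). The explanation suggests a general method: look for $(\gamma_1,\dots,\gamma_K)$ whose contour sets are convex, and increase $K$ until the search succeeds. Ying leaves the construction open. We ask:

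1. How large must $K$ be, when the parameterization may be chosen freely?
2. Can one decide efficiently whether the search will succeed?

The negative results that we know, including the necessary conditions of Robins and Rotnitzky (2001) and Ying (2024), concern a given parameterization. As the logistic model shows, they leave open that another one works. Results on the limits of higher-order orthogonality (Mackey, Syrgkanis and Zadik, 2018; Escanciano and Terschuur, 2026) concern the removal of all quadratic bias terms, whereas products of two different errors are allowed here. We know of no earlier hardness result for the choice of a robust parameterization.

We answer both questions for a class of moment estimands that contains the covariance. We first show that neither a nonlinear parameterization nor giving up convexity can reduce $K$ for these estimands. This converts the statistical problem into an algebraic one, in which we encode graph coloring and real polynomial equations. The general conversion uses laws at which $X$ has mean zero, so we then give a different argument whose obstruction is present near every law.

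The algebraic steps have precedents. Bei et al. (2021) related colorings to isotropic decompositions of spaces of alternating matrices, and the algebra behind Theorem 2 is a symmetric version of their correspondence. Hillar and Lim (2013) encode colorings by quadratic equations and tensors. Our randomized argument counts zero patterns, following Rónyai, Babai and Ganapathy (2001) and the use of that method by Golovnev, Regev and Weinstein (2018).

Section 2 sets up the problem. Sections 3 and 4 answer the two questions. Section 5 treats local parameterizations, and Section 6 discusses scope. Proofs are in the Appendix.

## 2. Background and Problem Setup

Let $X\in\mathbb R^d$ and let $w$ be the standard Gaussian density. Let $\mathcal E$ be the Banach space of functions $v$ with $\|v\|=\operatorname{ess\,sup}|v|/w<\infty$, and put $\mathcal E_0=\{v\in\mathcal E:\int v=0\}$. Our model is

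$$\mathcal M=\Big\{p\in\mathcal E:\int p=1,\ \operatorname{ess\,inf}p/w>0\Big\}.$$

It is convex and open in $w+\mathcal E_0$. Its tangent space at each $p$ is all of $L_0^2(p)$, so it is nonparametric.

Let $F:\mathbb R^d\to\mathbb R^k$ have linearly independent components, each a homogeneous polynomial of degree at least two. The estimand is

$$\theta(p)=\mathbb E_pF(X)-F(\mu(p)),\qquad \mu(p)=\mathbb E_pX.$$

Write $R(x,x')=F(x)-F(x')-DF(x')(x-x')$. The influence curve at $q$ is $\psi_q(X)=R(X,\mu(q))-\theta(q)$. Direct calculation gives

$$D\theta(q)v=\int\psi_qv\quad(v\in\mathcal E_0),\qquad \mathbb E_p\psi_q=\theta(p)-\theta(q)+R(\mu(p),\mu(q)).\tag{1}$$

**Definition 1 (Regular parameterization).** Let $\mathcal U\subset\mathcal M$ be nonempty and open. Maps $\gamma_j:\mathcal U\to\mathbb B_j$ into Banach spaces, $j=1,\dots,K$, form a *regular parameterization* if they are $C^1$ and the derivative of $(\theta,\gamma_1,\dots,\gamma_K)$ has a bounded right inverse at every law in $\mathcal U$. The parameterization is *variation independent* if the range of this map is the product of the ranges of its coordinates.

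Regularity is an infinitesimal form of variation independence. The $\gamma_j$ may depend on any features of the law, and they need not determine it. Constant $\gamma_j$ are allowed, with $\mathbb B_j=\{0\}$.

**Definition 2 (Contour set).** The $j$th contour set through $q\in\mathcal U$ is

$$\mathcal C_j(q)=\{p\in\mathcal U:\theta(p)=\theta(q),\ \gamma_l(p)=\gamma_l(q)\text{ for all }l\ne j\}.$$

For $K=2$ these are Ying's contour sets. For larger $K$ one could instead fix only $\theta$ and a single $\gamma_j$. Under that reading a larger $K$ never helps, because if all those sets are convex, then so are the contour sets of the pair $(\gamma_1,(\gamma_2,\dots,\gamma_K))$. We therefore use Definition 2.

**Definition 3 (Robustness).** Let $(\phi_q)_{q\in\mathcal U}$ be a family of $\mathbb R^k$-valued functions of $X$. Assume that the components of each $\phi_q$ are linearly independent elements of $L_0^2(q)$. For $k=1$, independence just means $\phi_q\ne0$.

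- The family is *robust* if $\mathbb E_p\phi_q=0$ for all $q$, all $j$ and all $p\in\mathcal C_j(q)$.
- It is *robust to second order* if, for all $q$ and $j$, $\mathbb E_p\phi_q=o(\|p-q\|^2)$ as $p\to q$ within $\mathcal C_j(q)$.

An estimating function $\phi(X;\theta,\gamma)$ is robust if the family $\phi(X;\theta(q),\gamma(q))$ is.

Under variation independence, a robust estimating function is unbiased whenever at most one nuisance function is wrong. This is double robustness for $K=2$ and the usual two-out-of-three robustness for $K=3$. Robustness to second order only excludes squared errors of a single nuisance function from the bias.

### 2.1 Examples

**Example 1 (Covariance).** For $F(x)=x_1x_2$, the estimand is $\operatorname{Cov}(X_1,X_2)$. Its influence curve is DR with the two means as nuisances.

**Example 2 (Covariances along a graph).** Let $G$ be a graph on $\{1,\dots,n\}$ with at least one edge, and put $Q_G(x)=(x_ix_j)_{ij\in E(G)}$. The estimand is the vector of covariances of adjacent variables.

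**Example 3 (A scalar interaction measure).** Attach a further variable $Y_e$ to each edge $e$ of $G$, and put $F_G(x,y)=\sum_{e=ij}y_ex_ix_j$. The estimand is

$$\sum_{e=ij}\big\{\mathbb E(Y_eX_iX_j)-\mathbb EY_e\,\mathbb EX_i\,\mathbb EX_j\big\}.$$

### 2.2 Problem formulation

Let $\kappa(F)$ be the least $K$ for which $\mathcal M$ has a regular, variation independent parameterization that admits a robust estimating function.

Let $\kappa_{\rm loc}(F)$ be the least $K$ for which some nonempty open $\mathcal U\subset\mathcal M$ has a regular parameterization that admits a robust family.

Either number is $\infty$ if no such $K$ exists, and $\kappa_{\rm loc}\le\kappa$. Our two questions ask for the size of these numbers and for the cost of computing them from the coefficients of $F$.

## 3. Answering Question One: Nuisance Functions Are Colors

Say that $F$ is *affine along* a subspace $V$ if its restriction to every translate of $V$ is affine. Equivalently, $D^2F(a)[u,u]=0$ for all $a\in\mathbb R^d$ and $u\in V$.

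**Theorem 1.** *For each $K\ge1$ the following are equivalent.*

*(a) $\mathcal M$ has a regular, variation independent parameterization with $K$ nuisance functions whose contour sets are all convex.*

*(b) $\mathcal M$ has a regular, variation independent parameterization with $K$ nuisance functions that admits a robust estimating function.*

*(c) Some open set containing a law with $\mu=0$ has a regular parameterization with $K$ nuisance functions that admits a family robust to second order.*

*(d) There is a decomposition $\mathbb R^d=V_1\oplus\dots\oplus V_K$ such that $F$ is affine along every $V_j$.*

*When they hold, (a) and (b) are both achieved by taking $\gamma_j$ to be the component of $\mu$ in $V_j$. If all components of $F$ are quadratic, the open set in (c) may be any nonempty one, and $\kappa_{\rm loc}(F)=\kappa(F)$.*

Thus the method of convex contour sets is optimal for these estimands. The same number of nuisance functions is needed if one gives up convexity and exact unbiasedness and works only near a single centered law.

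The reason is as follows. Robustness forces the directions of each contour set to be null for the Hessian of $F$ at the current mean. For scalar $F$, this is a single quadratic equation. But a centered law can be approached from every direction $a$, and homogeneity then imposes the equation $D^2F(a)[u,u]=0$ for every $a$ at once.

As an illustration, the variance has $\kappa=\infty$. The sum of all covariances has $2F(u)=(\sum_iu_i)^2-|u|^2$. This form vanishes on no subspace of dimension two, so $\kappa=d$. Graphs give a much richer family.

**Theorem 2.** *For every graph $G$ with at least one edge,*

$$\kappa_{\rm loc}(Q_G)=\kappa(Q_G)=\chi(G),\qquad \kappa(F_G)=\max\{3,\chi(G)\}.$$

In particular, the covariances along $G$ have a DR parameterization exactly when $G$ is bipartite. For every $K\ge3$, some scalar cubic estimand has a parameterization with $K$ nuisance functions and convex contour sets, but no robust one with $K-1$.

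## 4. Answering Question Two: The Search Is Intractable

In this section and the next, the input is a nonzero scalar cubic form with integer coefficients, given by its list of monomials.

Deciding $K$-colorability is NP-complete for each fixed $K\ge3$ (Garey, Johnson and Stockmeyer, 1976). For each $\varepsilon>0$, approximating the chromatic number of an $n$-vertex graph within a factor $n^{1-\varepsilon}$ is NP-hard (Zuckerman, 2007). The form $F_G$ has $d\le n^2$ variables, so Theorem 2 gives the following.

**Corollary 1.** *For each fixed $K\ge3$, deciding whether $\kappa(F)\le K$ is NP-hard. For each $0<\varepsilon<1/2$, approximating $\kappa(F)$ within a factor $d^{1/2-\varepsilon}$ is NP-hard. Both statements hold for cubic forms with coefficients in $\{0,1\}$.*

A recent preprint (OpenAI, 2026) states that, for each fixed $0<\delta<1/3$, it is NP-hard to distinguish three-colorable graphs from graphs in which every independent set has fewer than $\delta n$ vertices. Granting that result, it is NP-hard to distinguish $\kappa(F)=3$ from $\kappa(F)>K$ for every constant $K$. Nothing else in this paper depends on it.

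One might hope that the difficulty disappears when $K$ is unrestricted. Recall that $\exists\mathbb R$ is the class of problems reducible in polynomial time to the solvability of real polynomial equations with integer coefficients. It contains NP.

**Theorem 3.** *Deciding whether $\kappa(F)<\infty$ for a cubic form $F$ is $\exists\mathbb R$-complete.*

Allowing more nuisance functions therefore enlarges the class of estimands that can be handled. Unless P = NP, it does not lead to an efficient test for membership in that class.

## 5. Obstructions Near Every Law

For scalar cubic forms, Theorem 1 needs the parameterization to be regular at a law with mean zero, where the Hessian of $F$ vanishes. One could try to avoid the lower bound by removing such laws from the model. We now construct scalar estimands for which no open submodel avoids it.

Let $G$ have vertex set $[n]=\{1,\dots,n\}$ and at least one edge. Call the elements of $[n]^2$ *cells*. A *corner* is a set of three cells

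$$\{(i,a),(i,b),(j,c)\},\qquad ij\in E(G),\quad ab\in E(G),\quad c\in[n].$$

Give each cell $m=10n^7$ coordinates, so that $d=n^2m$. A set of three coordinates is a *candidate* if their cells form a corner. Keep each candidate independently with probability $1/2$, and let $H_G$ be the sum of the monomials $x_\alpha x_\beta x_\nu$ over the candidates $\{\alpha,\beta,\nu\}$ that are kept. The resulting estimand is a sum of three-way interaction terms, as in Example 3.

**Theorem 4.** *With probability at least $1-2^{-d}$, the form $H_G$ is nonzero and*

$$\chi(G)\le\kappa_{\rm loc}(H_G)\le\kappa(H_G)\le\chi(G)^2.$$

The proof compares the bias at $p$ of the influence curve at $q$ with the bias at $q$ of the influence curve at $p$. For a cubic form, their difference is the form itself evaluated at the difference of the means. Hence $H_G$ must vanish on the directions of each contour set, at every law. A random form does not vanish on a subspace whose free coordinates contain too many candidates.

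For each $\ell\ge4$, it is NP-hard to distinguish $\chi(G)\le\ell$ from $\chi(G)\ge\binom{\ell}{\lfloor\ell/2\rfloor}$ (Wrochna and Živný, 2020). Since $H_G$ can be sampled in polynomial time, we obtain the following.

**Corollary 2.** *Fix $\ell\ge8$. Unless $\mathrm{NP}\subset\mathrm{BPP}$, no randomized polynomial-time algorithm distinguishes cubic forms with $\kappa(F)\le\ell^2$ from those with $\kappa_{\rm loc}(F)\ge\binom{\ell}{\lfloor\ell/2\rfloor}$.*

Taking $\ell=8$ gives a concrete version. It is hard to distinguish estimands that have a global parameterization with 64 nuisance functions and convex contour sets from estimands that have no robust parameterization with 69 on any open set.

## 6. Discussion and Future Directions

Our results concern the design problem posed by Ying (2024), which is about estimating functions of one observation. They are not bounds on estimation risk. Without covariates, our estimands can simply be estimated by plugging in sample moments.

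The design problem becomes a practical one when the means are regressions. Suppose that we also observe covariates $L$ and the target is $\mathbb E[F(X)-F\{\mathbb E(X\mid L)\}]$. Under (d), let $\gamma_j(L)$ be the component of $\mathbb E(X\mid L)$ in $V_j$. Applying (1) given $L$ shows that $R(X,\sum_j\gamma_j(L))-\theta$ is unbiased when at most one of these regressions is wrong.

Conversely, suppose the nuisance functions are computed stratum by stratum, as $\gamma_j(l)=g_j\{p(\cdot\mid l)\}$ for a regular parameterization $(g_1,\dots,g_K)$ of $\mathcal M$. Suppose also that the estimating function has the form $\phi(X;\theta,\gamma(L))$. Restricting to laws under which $X$ is independent of $L$ returns the problem of Section 2, so $K\ge\kappa(F)$. The least number of such nuisance functions is thus again $\kappa(F)$. Parameterizations that couple different strata are not covered by this argument.

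For scalar estimands, our local result is weaker than our global one in two ways. It uses a randomized reduction, and it locates $\kappa_{\rm loc}$ only between $\chi$ and $\chi^2$. We do not know whether deciding $\kappa_{\rm loc}(F)\le3$ is NP-hard for scalar cubic forms. For vector estimands it is, by Theorem 2.

## Appendix: Proofs

The polynomials $1,x_1,\dots,x_d,F_1,\dots,F_k$ are linearly independent. Hence $v\mapsto(\int xv,\int Fv)$ maps $\mathcal E_0$ onto $\mathbb R^{d+k}$. It follows that the derivative of $(\theta,\mu)$ is onto at every law, and that the components of $\psi_q$ are linearly independent.

The following lemma underlies all the lower bounds.

**Lemma 1.** *Suppose that a regular parameterization of $\mathcal U$ admits a family $(\phi_q)$ that is robust to second order. Fix $q_0\in\mathcal U$. For $q$ near $q_0$ there are subspaces $V_1(q),\dots,V_K(q)$ of $\mathbb R^d$ with these properties.*

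1. *Their sum is $\mathbb R^d$.*
2. *If $q_t\to q_0$, every $u\in V_j(q_0)$ is the limit of some $u_t\in V_j(q_t)$.*
3. *$D^2F(\mu(q))[u,u]=0$ for all $u\in V_j(q)$.*
4. *If $F$ is a scalar cubic form and the family is robust, then $F(u)=0$ for all $u\in V_j(q)$.*

*Proof.* Let $\mathbb Z$ be the kernel of the derivative of $(\theta,\gamma)$ at $q_0$. By regularity there is a bounded projection $P$ of $\mathcal E_0$ onto $\mathbb Z$. By the inverse function theorem, the map

$$p\mapsto(\theta(p),\gamma_1(p),\dots,\gamma_K(p),P(p-q_0))$$

is a $C^1$ chart near $q_0$. Let $\Psi$ be its inverse, and let $c(q)$ denote the coordinates of $q$. Regard $\mathbb B_j\times\mathbb Z$ as a subspace of the coordinate space, and define

$$T_j(q)=D\Psi(c(q))(\mathbb B_j\times\mathbb Z),\qquad V_j(q)=\Big\{\int xv:v\in T_j(q)\Big\}.$$

Each $v=D\Psi(c(q))b\in T_j(q)$ is the velocity at $t=0$ of the curve $p_t=\Psi(c(q)+tb)$, which lies in $\mathcal C_j(q)$. Moreover,

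$$T_1(q)+\dots+T_K(q)=\ker D\theta(q).\tag{2}$$

Since the derivative of $(\theta,\mu)$ is onto, $D\mu$ maps $\ker D\theta(q)$ onto $\mathbb R^d$. This proves property 1. Property 2 follows by holding $b$ fixed and using the continuity of $D\Psi$.

We next show that $\phi_q$ is an invertible linear transformation of $\psi_q$. The map $v\mapsto\int\phi_qv$ is continuous on $\mathcal E$. Along the curves above, $\mathbb E_{p_t}\phi_q=o(t^2)$, so this map vanishes on every $T_j(q)$. It also vanishes at $q$. By (1) and (2), it therefore vanishes on

$$\mathbb Rq+\ker D\theta(q)=\Big\{v\in\mathcal E:\int\psi_qv=0\Big\}.$$

A linear functional that vanishes on the common kernel of finitely many functionals is a linear combination of them. Hence $\phi_q=A_q\psi_q$ almost everywhere for some $k\times k$ matrix $A_q$. This matrix is invertible because the components of $\phi_q$ are linearly independent.

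Now take $u=\int xv\in V_j(q)$, so that $\mu(p_t)=\mu(q)+tu+o(t)$. By (1),

$$A_q^{-1}\mathbb E_{p_t}\phi_q=R(\mu(p_t),\mu(q))=\tfrac12t^2D^2F(\mu(q))[u,u]+o(t^2).$$

The left side is $o(t^2)$, which proves property 3.

For property 4, note that $p_t\in\mathcal C_j(q)$ and $q\in\mathcal C_j(p_t)$. Robustness at $q$ and at $p_t$ gives

$$R(\mu(p_t),\mu(q))=R(\mu(q),\mu(p_t))=0.$$

Let $\tilde F$ be the symmetric trilinear form of $F$, and put $\delta=x-x'$. Expanding $F$ gives

$$R(x,x')=3\tilde F(x',\delta,\delta)+F(\delta),\qquad R(x',x)=3\tilde F(x',\delta,\delta)+2F(\delta).$$

Subtracting shows that $F(\mu(p_t)-\mu(q))=0$. Divide by $t^3$ and let $t\to0$ to obtain $F(u)=0$. ∎

### Proof of Theorem 1

**(d) implies (a) and (b).** Let $\gamma_j(p)$ be the component of $\mu(p)$ in $V_j$. The derivative of $(\theta,\mu)$ is onto a finite-dimensional space, so this parameterization is regular.

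For variation independence it suffices to show that $p\mapsto(\mu(p),\mathbb E_pF(X))$ maps $\mathcal M$ onto $\mathbb R^{d+k}$. The range is convex. If it were a proper subset, it would lie in a closed half-space. There would then be a nonconstant polynomial $h(x)=a^\top x+b^\top F(x)$ and a constant $c$ with $\mathbb E_ph(X)\ge c$ for all $p\in\mathcal M$.

The polynomial $h$ is affine along each $V_j$, and the $V_j$ span $\mathbb R^d$. Being nonconstant, $h$ has nonzero slope on some line parallel to some $V_j$, so it is unbounded below. Let $p_*$ be the uniform density on a ball on which $h<c-1$. For small $\varepsilon>0$, the law $(1-\varepsilon)p_*+\varepsilon w$ lies in $\mathcal M$ and gives $h$ an expectation below $c$. This is a contradiction.

On the convex set $\{p:\mu(p)\in\mu(q)+V_j\}$, the map $p\mapsto F(\mu(p))$ is affine, and hence so is $\theta$. The contour set $\mathcal C_j(q)$ is a level set of this affine map, so it is convex. This proves (a).

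For (b), take $\phi(X;\theta,\gamma)=R(X,\sum_j\gamma_j)-\theta$. It is robust by (1), because $R(x,x')=0$ whenever $x-x'\in V_j$.

**(a) implies (c).** This is the convexity argument of Ying (2024). If $p\in\mathcal C_j(q)$, then $\theta$ is constant on the segment from $q$ to $p$. Hence $\mathbb E_p\psi_q=D\theta(q)(p-q)=0$, and $(\psi_q)$ is robust on $\mathcal M$. The model contains the centered law $w$.

**(b) implies (c).** This is immediate.

**(c) implies (d).** Apply Lemma 1 at a law $q_0$ with $\mu(q_0)=0$. Fix $u\in V_j(q_0)$ and $a\in\mathbb R^d$. Choose $v\in\mathcal E_0$ with $\int xv=a$, and put $q_t=q_0+tv$. For small $t$, this law lies in $\mathcal U$ and has mean $ta$. By property 2, there are $u_t\in V_j(q_t)$ with $u_t\to u$. If the component $F_i$ has degree $r_i$, property 3 gives

$$0=D^2F_i(ta)[u_t,u_t]=t^{r_i-2}D^2F_i(a)[u_t,u_t].$$

Divide by $t^{r_i-2}$ and let $t\to0$. This yields $D^2F(a)[u,u]=0$ for every $a$, so $F$ is affine along $V_j(q_0)$. By property 1, these subspaces span $\mathbb R^d$. Passing to subspaces of them makes the sum direct.

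If all components of $F$ are quadratic, then $D^2F$ is constant. Properties 1 and 3 at any single law then give (d). ∎

### Proof of Theorem 2

For a subspace $V$, let $I(V)$ be the set of vertices $i$ whose coordinate $u_i$ is not identically zero on $V$. Suppose that $u_iu_j=0$ for all $u\in V$ and all edges $ij$. A real vector space is not the union of two proper subspaces, so for each edge one of $u_i$ and $u_j$ vanishes identically on $V$. Thus $I(V)$ is an independent set. If $K$ such subspaces span the whole space, their independent sets cover the vertices, and $K\ge\chi(G)$.

The map $Q_G$ is affine along $V$ exactly when $u_iu_j=0$ for all $u\in V$ and all edges $ij$. So (d) requires $K\ge\chi(G)$. Conversely, the coordinate subspaces of the color classes of a proper coloring satisfy (d). Theorem 1 gives the first claim.

Now suppose $F_G$ is affine along $V$. For an edge $e=ij$, let $a$ be the unit vector of the coordinate $y_e$. Then $0=D^2F_G(a)[u,u]=2u_iu_j$ for $u\in V$, so again $K\ge\chi(G)$. A polynomial that is affine in each of $K$ blocks has degree at most $K$, so also $K\ge3$.

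Conversely, color $G$ properly using a palette of $\max\{3,\chi(G)\}$ colors. Give each $y_e$ a color different from those of the two ends of $e$. No monomial of $F_G$ contains two variables of the same color, so the color classes satisfy (d). ∎

### Proof of Theorem 3

For a cubic form, $D^2F(a)[u,u]=2a^\top\nabla F(u)$. Thus $F$ is affine along the line $\mathbb Ru$ exactly when $\nabla F(u)=0$. By Theorem 1, $\kappa(F)<\infty$ if and only if the critical points of $F$ span $\mathbb R^d$.

This condition says that there are $d\times d$ matrices $U$ and $U'$ with $UU'=I$ such that $\nabla F$ vanishes at each column of $U$. The problem is therefore in $\exists\mathbb R$.

For hardness, we use that real solvability of a system of equations of degree at most two with integer coefficients is $\exists\mathbb R$-complete (Blum, Shub and Smale, 1989; see Schaefer and Štefankovič, 2017). Given such a system, replace each unknown by a difference of two new unknowns. This produces a system

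$$\sum_{i,j}\alpha_{eij}r_ir_j+\sum_i\beta_{ei}r_i+\lambda_e=0\qquad\text{for all }e.\tag{3}$$

If the original system is solvable, (3) has a solution with all $r_i>0$. Otherwise (3) has no real solution.

Introduce variables $x=(t,(a_i),(b_i),(c_{ij}))$. Let $\mathcal Q$ be the list of quadratic forms

$$a_i^2-b_i^2,\qquad tc_{ij}-a_ib_j,\qquad \sum_{i,j}\alpha_{eij}c_{ij}^2+\sum_i\beta_{ei}a_i^2+\lambda_et^2,$$

and let $Z$ be their common real zero set. Define the nonzero cubic form

$$F(x,y)=\sum_{Q\in\mathcal Q}y_QQ(x),$$

which can be written down in polynomial time. Every critical point of $F$ has $x\in Z$. All points $(0,y)$, and all points $(x,0)$ with $x\in Z$, are critical. Hence the critical points span if and only if $Z$ spans the space of the $x$ variables. It remains to show that this happens exactly when the original system is solvable.

Suppose $Z$ spans. Then it contains a point with $t\ne0$, and after scaling we may take $t=1$. Put $r_i=a_i^2$. Then $c_{ij}^2=a_i^2b_j^2=r_ir_j$, so $r$ solves (3).

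Conversely, let $r$ be a positive solution of (3). Then $t=1$, $a_i=b_i=\sqrt{r_i}$ and $c_{ij}=a_ib_j$ define a point $x^*\in Z$ with no zero coordinate. For any signs $\sigma,\sigma_i,\sigma'_j\in\{\pm1\}$, the set $Z$ is invariant under

$$t\mapsto\sigma t,\qquad a_i\mapsto\sigma_ia_i,\qquad b_j\mapsto\sigma_j'b_j,\qquad c_{ij}\mapsto\sigma\sigma_i\sigma_j'c_{ij}.$$

Different coordinates are multiplied by different characters of this group of signs. Average the orbit of $x^*$ against the character of one coordinate. By orthogonality of characters, the result is a nonzero multiple of the corresponding unit vector. So $Z$ spans. ∎

### Proof of Theorem 4

We use the following bound of Rónyai, Babai and Ganapathy (2001, Theorem 1.1). Let $P_1,\dots,P_s$ be real polynomials of degree at most three in $r$ variables. As $A$ ranges over $\mathbb R^r$, the set $\{i:P_i(A)=0\}$ takes at most $\binom{3s+r}{r}$ values.

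**Step 1: a good event.** Call a set $B\subset[d]$ *rich* if it contains at least $s=10d^2$ candidates. Call it *null* if $H_G$ vanishes on some subspace that the coordinate projection maps bijectively onto $\mathbb R^B$. We claim that, with probability at least $1-2^{-d}$, no rich set is null.

Fix a rich set $B$ and $s$ candidates $\tau_1,\dots,\tau_s$ inside it. Let $\xi\in\{0,1\}^s$ be the vector of their coefficients, and condition on all other coefficients.

A subspace that projects bijectively onto $\mathbb R^B$ has the form $\{(u,Au):u\in\mathbb R^B\}$, where the matrix $A$ has at most $r=d^2$ entries. In $H_G(u,Au)$, the coefficient of $\prod_{\alpha\in\tau_i}u_\alpha$ is $\xi_i+P_i(A)$. Here $P_i$ is a polynomial of degree at most three. It is determined by the coefficients of the candidates that are not contained in $B$, so it does not depend on $\xi$.

If $B$ is null, then $\xi_i=-P_i(A)$ for all $i$ and some $A$. A vector in $\{0,1\}^s$ is determined by the positions of its zeros. Since $s=10r$, the number of vectors $\xi$ for which this can happen is at most

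$$\binom{31r}{r}\le(31e)^r<2^{7r}.$$

So $B$ is null with probability at most $2^{7r-s}=2^{-3d^2}$. A union bound over the $2^d$ sets $B$ proves the claim.

Assume from now on that no rich set is null. A corner exists and carries $m^3\ge10d^2$ candidates, so $[d]$ is rich. In particular $H_G\ne0$.

**Step 2: the upper bound.** Let $g$ be a proper coloring of $G$ with $\chi(G)$ colors. Give every coordinate in the cell $(i,a)$ the color $(g(i),g(a))$. The three cells of any corner receive three different colors. Thus $H_G$ is affine along the coordinate subspace of each color, and Theorem 1 gives $\kappa(H_G)\le\chi(G)^2$.

**Step 3: the lower bound.** Suppose that some nonempty open set has a regular parameterization with $K<\chi(G)$ nuisance functions that admits a robust family. Apply Lemma 1 at any of its laws. By properties 1 and 4, there is a decomposition $\mathbb R^d=W_1\oplus\dots\oplus W_K$ such that $H_G$ vanishes on each $W_h$.

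Form an invertible $d\times d$ matrix whose $h$th group of columns is a basis of $W_h$. In the Laplace expansion of its determinant along these groups, some term is nonzero. That term gives a partition $[d]=B_1\cup\dots\cup B_K$ such that $W_h$ projects bijectively onto $\mathbb R^{B_h}$. Hence every $B_h$ is null.

Color each cell with an index $h$ such that $B_h$ contains at least $m/K\ge m/n$ of its coordinates. Because $K<\chi(G)$, for each $i$ there is an edge $a_ib_i$ of $G$ such that the cells $(i,a_i)$ and $(i,b_i)$ have the same color. Call that color $h(i)$. Again because $K<\chi(G)$, there is an edge $ij$ with $h(i)=h(j)$.

The cells $(i,a_i)$, $(i,b_i)$ and $(j,a_j)$ now form a corner, and all three have the color $h=h(i)$. The number of candidates in $B_h$ is therefore at least

$$(m/n)^3=10n^4m^2=10d^2.$$

So $B_h$ is both rich and null, a contradiction. Hence $\kappa_{\rm loc}(H_G)\ge\chi(G)$. ∎
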